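# RESONANT FEATURES AND THE MINIMAX ERROR OF PRIVATE KERNEL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel means are usually privatized by perturbing random Fourier features or by adding a Gaussian process. We study the smallest pointwise mean squared error over all $(\varepsilon,\delta)$-private mechanisms when records and queries range over $\mathbb R^p$. Fix a Gaussian scale mixture whose log-scale has a finite second moment. For large $p$, $\varepsilon\le1$, $0\le\delta\le c\varepsilon^2$, and $\varepsilon n\ge e^{\log^2p}$, the minimax error has order
$$\min\{\log(1/\delta),\ p\log p,\ p\log\log(\varepsilon n)\}/(\varepsilon n)^2 .$$
Down to $\varepsilon n\ge p^C$, our bounds differ by a factor $O(\log\log p)$. For the Gaussian kernel and $p\le\varepsilon n\le e^p$, frequencies from a randomly rotated lattice attain the pure-privacy upper bound in expected polynomial time with real arithmetic. When $n\to\infty$ first, and then $p\to\infty$ and $\delta\to0$ at fixed $\varepsilon$, the error is $(4+o(1))\min\{\log(1/\delta),p\log p\}/(\varepsilon n)^2$. In this limit, Gaussian process noise is optimal down to $\delta=p^{-p}$, and pure privacy costs no more than that value of $\delta$.

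## 1 INTRODUCTION

A private kernel mean lets a recipient estimate the average similarity between any query and a protected dataset of $n$ records. A standard release adds Gaussian noise to a mean of random Fourier features (Rahimi & Recht, 2007). Anonymous (2027) calibrates this release exactly. That work also shows that independent frequencies need the least noise on $\mathbb R^p$ among *nonresonant* designs with the same marginals. These are designs whose frequencies satisfy no integer relation.

We ask how much error is necessary when the mechanism is unrestricted. The answer depends on resonance. Under pure privacy, the usual release with nonresonant frequencies has squared error $\Omega(1/(\varepsilon n))$, whatever additive noise it uses. A weighted release with lattice frequencies achieves $O(p\log\log(\varepsilon n)/(\varepsilon n)^2)$ for $p\le\varepsilon n\le e^p$. It folds the whole input space onto a small torus, and a public random rotation keeps the folded kernel accurate at each fixed pair of points.

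The iterated logarithm is necessary once $\varepsilon n\ge e^{\log^2p}$. Our lower bounds cover biased and data-dependent mechanisms. They rest on the probability that a sum of random frequencies is again a typical frequency. The same argument identifies the leading constant for large samples in high dimension. That constant is shared by the Gaussian, rational-quadratic, Matérn, and Euclidean Laplacian kernels.

**Relation to prior work.** Hall et al. (2013) introduced the Gaussian process mechanism, which supplies our $\log(1/\delta)$ upper bound. Under pure privacy, Wagner et al. (2023) obtain Gaussian-kernel error $\alpha$ from $O(1/(\varepsilon\alpha^2))$ records, or from $(\log(1/\alpha))^{O(p)}/(\varepsilon\alpha)$ records in a ball. Backurs et al. (2024), Wagner (2026), and Mahabadi et al. (2026) accelerate the first approach. Our dependence on $1/\alpha$ is nearly linear, as in the second, but our dependence on $p$ is nearly $\sqrt p$ and the domain is unbounded. Gaussian noise is nearly optimal for unbiased mean estimation (Nikolov & Tang, 2024). It is also asymptotically optimal among additive noises for Euclidean sensitivity at fixed small $\delta$ (Wei et al., 2026).

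Several ingredients come from earlier work. Lemma 5 is a discrete version of the smoothing principle of Zou (2026), whose general query-release algorithm takes time polynomial in the universe size. We combine it with chaining (Dudley, 1967) and flattening by rotation (Ailon & Chazelle, 2009). Grid frequencies appear in nonprivate kernel quadrature (Dao et al., 2017). The lower bounds use packing (Hardt & Talwar, 2010), repeated records (Steinke & Ullman, 2016), and a version of the reduction to additive noise of Bhaskara et al. (2012). Their use of transport is inspired by Gromov's isoperimetric argument (Milman & Schechtman, 1986).

## 2 Private kernel mean release

### 2.1 Kernels and minimax error

Let $S$ have a fixed law $\nu$ on $(0,\infty)$ with $\mathbb E(\log S)^2<\infty$. For $D=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, put
$$k(z)=\mathbb E e^{-S\|z\|^2/2},\qquad f_D(y)=\frac1n\sum_{i=1}^nk(x_i-y).$$
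Point masses, Gamma laws, and inverse-Gamma laws satisfy the moment condition, so all the kernels named above are covered.

A mechanism releases a description of a function $\widehat f$, whose evaluation is jointly measurable in the description and the query. Privacy refers to replacing one record. Define
$$R_{n,p}(\varepsilon,\delta)=\inf_{(\varepsilon,\delta)\text{-DP mechanisms}}\ \sup_{D,\,y}\ \mathbb E\big(\widehat f(y)-f_D(y)\big)^2 .$$
We write $N=\varepsilon n$ and set $\log(1/0)=\infty$. Positive constants $c,C$ depend only on $\nu$ and may change between lines.

### 2.2 Fourier releases and resonance

Frequencies $\omega_1,\dots,\omega_r$ define the unit vectors
$$\phi(x)=r^{-1/2}(\cos\omega_j^\top x,\ \sin\omega_j^\top x)_{j\le r}.\tag{1}$$
A random design is nonresonant if, almost surely, no nontrivial integer combination of its frequencies vanishes. Independent and block-orthogonal features are examples (Anonymous, 2027).

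**Proposition 1 (Barrier for nonresonant designs).** *Let $0<\varepsilon\le1$ and $N\ge1$. Suppose a mechanism publishes a nonresonant design and $\widetilde\mu=n^{-1}\sum_i\phi(x_i)+W$, and answers $\phi(y)^\top\widetilde\mu$. Suppose the joint law of the design and $W$ does not depend on $D$. If the mechanism is $(\varepsilon,0)$-DP, its worst-case mean squared error is at least $c/N$.*

Appendix A.3 gives the proof.

## 3 Minimax error and sharp limits

### 3.1 The iterated-logarithm law

**Theorem 2 (Minimax error).** *There are $c,C>0$ such that, whenever $p\ge C$, $0<\varepsilon\le1$, $0\le\delta\le c\varepsilon^2$, and $N\ge p^C$,*
$$c\min\Big\{\log\frac1\delta,\ p\log p,\ p\log\frac{\log N}{\log p}\Big\}\ \le\ N^2R_{n,p}(\varepsilon,\delta)\ \le\ C\min\Big\{\log\frac1\delta,\ p\log p,\ p\log\log N\Big\}.$$
*The two sides agree up to a constant factor if $N\ge e^{\log^2p}$, and up to a factor $O(\log\log p)$ otherwise.*

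Under pure privacy, the error in the unnormalized kernel sum therefore grows with the sample size. Its order stops growing when $\log N$ reaches a power of $p$. Appendices A and B prove the upper bound, and Appendix D proves the lower bound.

### 3.2 An efficient resonant release

Running time counts real arithmetic, elementary functions, and exact draws from standard one-dimensional laws.

**Theorem 3 (Pure privacy in polynomial time).** *Let $k$ be Gaussian, $0<\varepsilon\le1$, and $\lambda=\log\max\{N,p,N_0\}$, where $N_0$ is an absolute constant. There is a Fourier release with weighted queries whose mean squared error is at most*
$$C(p+\lambda)\log\lambda\,/N^2$$
*for every dataset and query. It is $(\varepsilon,0)$-DP for every realization of its public map. Releasing and querying take expected time polynomial in $n$ and $p$.*

For small $\alpha$, root mean squared error $\alpha$ thus requires only
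$$n=O\Big(\frac{\sqrt{(p+\log(1/\alpha))\log\log(p/\alpha)}}{\varepsilon\alpha}\Big)$$
records. This improves on $1/(\varepsilon\alpha^2)$ once $\alpha$ is somewhat below $p^{-1/2}$.

The map factors through a torus of diameter $O(\lambda^4)$, which has a unit-scale net of size $e^{O(p\log\lambda)}$. Gaussian noise with occasional random spikes gives pure privacy at a variance proportional to the logarithm of that size (Appendix B).

### 3.3 The exact constant

**Theorem 4 (Sharp limit).** *Fix $\varepsilon>0$ and let $\delta_p\to0$, allowing $\delta_p=0$. As $p\to\infty$, both $\liminf_{n\to\infty}n^2R_{n,p}(\varepsilon,\delta_p)$ and $\sup_nn^2R_{n,p}(\varepsilon,\delta_p)$ equal*
$$\frac{4+o(1)}{\varepsilon^2}\min\{\log(1/\delta_p),\ p\log p\}.$$

On $\mathbb R^p$, the limiting variance in Anonymous (2027) is that of the Gaussian process mechanism. In the limit of Theorem 4, no mechanism improves its leading term when $\delta_p\ge p^{-p}$. A purely private mechanism matches its value at $\delta_p=p^{-p}$. The proof is in Appendices A.2 and E.

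Both lower bounds transport the mechanism's error to a standard Gaussian vector. Each possible record location then receives a score with an exactly normal null distribution. When resonances are rare, adding records raises this score at least as fast as it would under Gaussian noise of the same variance, even far into the tail (Appendix C). Privacy limits that rate.

## 4 Discussion

A factor $O(\log\log p)$ remains between our bounds for polynomial sample sizes. The release in Theorem 3 has large constants and uses $\lceil e^{2\lambda}\rceil$ frequencies. We have not implemented it or analyzed finite precision. We claim no efficiency for the mechanism attaining the constant in Theorem 4, and the exact constant at intermediate sample sizes is open.

## A PURE PRIVACY WITH ADDITIVE NOISE

We construct the noise used in our pure mechanisms, derive the upper bounds that hold at every sample size, and prove Proposition 1.

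### A.1 Gaussian noise with sparse spikes

Let $G$ be standard Gaussian noise on a Hilbert space, and fix a countable family of nonzero vectors called atoms. Give each atom $a$ a parameter $\theta_a\in(0,1/2]$ and put $b_a=\sqrt{2\log(1/\theta_a)}$. Draw independent integers with $\Pr(\xi_a=i)\propto\theta_a^{|i|}$, so that $\mathbb E\xi_a^2\le8\theta_a$. Define
$$W=G+\sum_a\xi_ab_a\frac a{\|a\|}.\tag2$$
In infinite dimension, $W$ denotes the random function obtained by pairing (2) with query features. Zero vectors are omitted from the atom families below.

**Lemma 5.** *Suppose each record is represented by a finite sum of atoms whose cost $\sum\|a\|b_a$ is at most $t$. Then the mean representation plus $(2t/N)W$ is $(\varepsilon,0)$-DP.*

*Proof.* Fix an atom and let $h$ be the density of $Z+b\xi$, where $Z\sim N(0,1)$. The function $\log h(u)+u^2/2$ is convex, and $h(u\pm b)\le h(u)/\theta$. Hence
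$$\pm b(\log h)'(u)-b^2/2\le\log h(u\pm b)-\log h(u)\le b^2/2 ,$$
so $\log h$ is $b$-Lipschitz. We can write $W$ as $(Z+b\xi)a/\|a\|$ plus an independent term. Shifting $W$ by $sa$ therefore multiplies probabilities by at most $e^{|s|\|a\|b}$. A replacement shifts $W$ by $\varepsilon/(2t)$ times a difference of two representations. Apply the bound one atom at a time. □

### A.2 Upper bounds for every sample size

Feature vectors of $k$ are at distance at most $\sqrt2$. Gaussian laws at standardized distance $u$ have privacy loss $N(u^2/2,u^2)$. This loss exceeds $\varepsilon$ with probability at most $\delta$ when $u\le\varepsilon/(\sqrt{2\log(1/\delta)}+\sqrt\varepsilon)$. Gaussian process noise therefore gives
$$N^2R_{n,p}(\varepsilon,\delta)\le2\big(\sqrt{2\log(1/\delta)}+\sqrt\varepsilon\big)^2.\tag3$$
We next show that, uniformly in $n$ and $\varepsilon$,
$$N^2R_{n,p}(\varepsilon,0)\le(4+o(1))\,p\log p.\tag4$$

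Let $\nu_i=\nu((2^{i-1},2^i])$. The moment condition and Cauchy–Schwarz give $\sum_i\sqrt{\nu_i}<\infty$. Take a power of two $A\in[\log p,2\log p]$ and merge the dyadic intervals inside $(1/A,A]$. The resulting blocks have masses $m_i$ with $\sum_i\sqrt{m_i}\le1+o(1)$.

Each block lies in an interval $[s/A^2,s]$. Let $k_i$ be its contribution to $k$, and let $\phi_i$ be the feature map into its reproducing kernel Hilbert space. Then
$$\|\phi_i(x)\|^2=m_i,\qquad\|\phi_i(x)-\phi_i(x')\|^2\le m_is\|x-x'\|^2 .$$
By Plancherel, each unit vector $e$ of this space satisfies
$$\int\langle e,\phi_i(y)\rangle^2dy\le\int k_i\le m_i(2\pi A^2/s)^{p/2}.\tag5$$

Put $h=1/\log p$. For this block, use nested cubic grids of side $2^{-l}h/\sqrt{ps}$, $l\ge0$, with a common uniform random shift. Let $\pi_l$ round down to the level-$l$ grid. Each level-zero cube contributes the atom $\phi_i(\pi_0x)$. Each cube of level $l\ge1$ contributes $\phi_i(\pi_lx)-\phi_i(\pi_{l-1}x)$, whose norm is at most $\sqrt{m_i}\,2^{-l}h$. Set
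$$K_l=\big(2^lA\sqrt{2\pi p}/h\big)^p,\qquad\theta_l=2^{-(l+1)p}/K_l .$$
Then $b_0^2=(1+o(1))p\log p$ and $b_l\le(l+1)b_0$.

Keep finitely many blocks and levels, and work in the direct sum of the block spaces. The atoms have Gaussian decay, so the spike series converges locally uniformly almost surely. By telescoping, each rounded feature vector has cost at most
$$t=\sum_i\sqrt{m_i}\Big(b_0+h\sum_{l\ge1}2^{-l}b_l\Big)=(1+o(1))\sqrt{p\log p}.$$

Averaging over the shift and using (5), the sum of $\langle a/\|a\|,\phi_i(y)\rangle^2$ over level-$l$ atoms has mean at most $m_iK_l$. The variance of $W$ at any query is thus at most
$$1+8\sum_l2^{-(l+1)p}b_l^2=1+o(1).$$
The bias tends to zero uniformly as more blocks and levels are kept. Lemma 5 gives (4). Together, (3) and (4) prove the upper bound in Theorem 4.

### A.3 Proof of Proposition 1

For almost every design, the conditional privacy inequality holds for all rational pairs of records. It extends to the closure of the corresponding shifts. By Kronecker's theorem, the closure of $\phi(\mathbb R^p)$ is the full product of $r$ circles of radius $r^{-1/2}$. By the Gilbert–Varshamov bound, this product contains at least $e^{r/8}$ points $u_i$ at mutual distance at least one.

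Suppose $r\ge16$ and let $K=\lfloor r/(16\varepsilon)\rfloor$. The open balls of radius $K/(2n)$ centered at $K(u_i-u_1)/n$ are disjoint. Applying privacy $K$ times gives
$$\Pr(\|W\|<K/(2n))\le e^{\varepsilon K-r/8}\le1/e .$$
Thus $\mathbb E\|W\|^2\ge cr^2/N^2$.

For any $r$, place all records at $x$ and query $y$, where $x,y$ are independent $N(0,L^2I)$ and $L\to\infty$. The target tends to zero in probability. Given the design, nonresonance makes every nontrivial Fourier coefficient of the angles tend to zero, so the angles become independent and uniform. By Fatou's lemma, the worst-case error is at least $(1+\mathbb E\|W\|^2)/(2r)\ge c/N$. □

## B THE RESONANT RELEASE

We construct a periodic approximation to the kernel, sample its frequencies, and apply Lemma 5 on the resulting torus. First suppose $S\in[1/2,1]$, which covers every Gaussian kernel after rescaling. Take $\lambda$ as in Theorem 3, with $N_0$ large. Pad the inputs with zeros if necessary, so that $\lambda\le p\le e^\lambda$.

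### B.1 A periodic kernel

Set $a=\lambda^2/\sqrt p$ and $\ell=\lambda^4/\sqrt p$, so $a^4/\ell^2=1/p$. Fix an even, piecewise polynomial $C^6$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let
$$\psi_0(z)=\ell^2(1-\cos(z/\ell)),$$
and let $\psi_1\ge0$ be the $2\pi\ell$-periodization of $\chi(z/a)(z^2/2-\psi_0(z))$. Define
$$\widetilde k(z)=\mathbb E_S\exp\Big(-S\sum_{i=1}^p(\psi_0+\psi_1)(z_i)\Big).$$

**Lemma 6.** *For a Haar orthogonal matrix $Q$ and every $z\in\mathbb R^p$, $\ \mathbb E(\widetilde k(Qz)-k(z))^2\le Ce^{-2\lambda}$.*

*Proof.* Both kernels take values in $[0,1]$, and they agree when $\|Qz\|_\infty\le a$. If $\|z\|\le\lambda$, the spherical cap bound shows that this fails with probability at most $2pe^{-\lambda^2/2}\le e^{-2\lambda}$.

Suppose $\|z\|>\lambda$ and put $q=\lfloor p/2\rfloor$. Then $k(z)\le e^{-\lambda^2/4}$ and $\widetilde k(Qz)^2\le\prod_{i\le q}e^{-\psi_0((Qz)_i)}$. The first $q$ coordinates of a uniform point on the sphere of radius $\sqrt p$ have density
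$$\frac{\Gamma(p/2)}{\Gamma((p-q)/2)(\pi p)^{q/2}}(1-\|u\|^2/p)_+^{(p-q-2)/2}.$$
Its ratio to the standard Gaussian density is largest at $\|u\|^2=q+2$, where Stirling's formula bounds it by an absolute constant. Hence
$$\mathbb E\widetilde k(Qz)^2\le C\big(\mathbb Ee^{-\psi_0(\|z\|Z/\sqrt p)}\big)^q,\qquad Z\sim N(0,1).$$

The function $e^{-\psi_0}$ has nonnegative Fourier coefficients, so the inner expectation decreases with $\|z\|$. At $\|z\|=\lambda$, the inequality $1-\cos u\ge u^2/5$ on $[-\pi,\pi]$ bounds it by
$$(1+2\lambda^2/(5p))^{-1/2}+2e^{-4\lambda^6}.$$
Since $\lambda\le p\le e^\lambda$, its $q$th power is at most $2(1+2\lambda/5)^{-\lambda/5}\le e^{-2\lambda}$. □

### B.2 Sampling lattice frequencies

Write $\psi_1(z)=\sum_mc_me^{imz/\ell}$, with real $c_m$. By the cosine series, one period of $p\psi_1(au)$ is supported on $|u|\le2$ and has six uniformly bounded derivatives in $u$. Therefore
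$$|c_m|\le Cp^{-1}\lambda^{-2}(1+|m|/\lambda^2)^{-6}.$$
Let $M$ be the nearest integer to $\lambda^2U$, where $U$ has density proportional to $(1+|u|)^{-6}$. For an absolute constant $C_0$,
$$\bar c_m:=(C_0/p)\Pr(M=m)\ge|c_m|.$$

Draw $S$. Independently in each coordinate of $\omega$, add $\mathrm{Poisson}(S\ell^2)$ uniform steps $\pm1/\ell$ and $\mathrm{Poisson}(SC_0/p)$ independent steps distributed as $M/\ell$. Let $\alpha$ be $e^{SC_0}$ times the product of $-c_m/\bar c_m$ over all steps $m/\ell$ of the second kind. The compound Poisson formula gives
$$\mathbb E[\alpha\cos\omega^\top z]=\widetilde k(z),\qquad|\alpha|\le e^{C_0},\qquad\omega\in\ell^{-1}\mathbb Z^p .$$
Given $S$, the coordinates are independent and symmetric, with second moments at most $C$ and fourth moments at most $Cp$. Thus $\|\mathbb E\omega\omega^\top\|\le C$ and $\mathbb E\|\omega\|^4\le Cp^2$.

Publish $Q$ and $r=\lceil e^{2\lambda}\rceil$ independent pairs $(\omega_j,\alpha_j)$. Define $\phi$ by (1), and obtain $\phi^\alpha$ by multiplying its $j$th coordinate pair by $\alpha_j$. Lemma 6 gives
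$$\mathbb E\big(\phi^\alpha(Qy)^\top\phi(Qx)-k(x-y)\big)^2\le Ce^{-2\lambda}.\tag6$$
The map $\phi$ is $B$-Lipschitz, where $B^2=1+\|r^{-1}\sum_j\omega_j\omega_j^\top\|$. Bounding the fluctuation in Frobenius norm yields
$$\mathbb EB^2\le C+(\mathbb E\|\omega\|^4/r)^{1/2}\le C.$$

### B.3 Privacy, error, and running time

Let $K=\lceil2\pi\lambda^4B\rceil$. On $(\mathbb R/2\pi\ell\mathbb Z)^p$, use grids with $2^lK$ points per coordinate for $0\le l\le l_*=\lceil2\lambda\rceil$. Rounding down to level $l$ moves a point by at most $2^{-l}/B$.

Use the atoms $\phi(\pi_0u)$ and $\phi(\pi_lu)-\phi(\pi_{l-1}u)$, one for each cube. Level $l$ has at most $(2^lK)^p$ atoms, each of norm at most $2^{-l}$. Set $\theta_l=(2^{l+1}K)^{-2p}$. Every $\phi(\pi_{l_*}u)$ then has cost at most
$$t=\sum_{l\le l_*}2^{-l}b_l\le C\sqrt{p\log(2K)}.$$
The spike sum has expected squared norm at most $8\sum_l(2^lK)^p\theta_lb_l^2\le C$.

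Release and query
$$\widetilde\mu=\frac1n\sum_i\phi(\pi_{l_*}Qx_i)+\frac{2t}NW,\qquad\widehat f(y)=\phi^\alpha(Qy)^\top\widetilde\mu .$$
Lemma 5 gives privacy for every map. By (6) and Minkowski's inequality, approximation and rounding contribute squared error at most $Ce^{-2\lambda}\le C/N^2$. Since $\|\phi^\alpha\|\le C$, noise contributes at most $C\,\mathbb Et^2/N^2\le Cp\log\lambda/N^2$.

The atoms need not be enumerated. At each level, sample the binomial number of cubes with $\xi\ne0$, choose that many distinct cubes uniformly, and sample their nonzero values. The expected total number is $O(1)$. The coefficients $c_m$ are elementary integrals, and all other steps take expected time polynomial in $n,p,r$. Accounting for the padding proves Theorem 3.

For general $\nu$, apply this mechanism to each normalized and rescaled dyadic block. Use the same $\lambda$ and the budget $\varepsilon_i=\varepsilon\sqrt{\nu_i}/\sum_j\sqrt{\nu_j}$. Combine the answers with weights $\nu_i$, keeping finitely many blocks with total mass at least $1-1/N$. Composition gives $(\varepsilon,0)$-DP, and the root mean squared error is at most
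$$C\Big(\sum_i\sqrt{\nu_i}\Big)^2\sqrt{(p+\lambda)\log\lambda}\,/N.$$
Use this bound when $\log N\le p$ and (4) otherwise. With (3), this proves the upper bound in Theorem 2.

## C RESONANCE AND GAUSSIAN SCORES

We bound diagonal averages of symmetric tensors by resonance probabilities. Applying this bound to a transport potential produces the test used in both lower bounds.

Let $w$ be a symmetric probability distribution on the frequency lattice of a torus, with finite support $\Gamma$. Define the real Euclidean space and unit vectors
$$H=\{h\in\mathbb C^\Gamma:h_{-\omega}=\overline{h_\omega}\},\qquad\phi_x=\big(\sqrt{w(\omega)}\,e^{-i\omega^\top x}\big)_{\omega\in\Gamma}.$$
Throughout, $x$ is uniform on the torus. Put
$$\|h\|_w^2=\mathbb E\langle h,\phi_x\rangle^2=\sum_\omega w(\omega)|h_\omega|^2.$$
For independent $\omega_i\sim w$, let $V_j=\omega_1+\dots+\omega_j$. The *resonance probabilities* are
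$$\rho_j=\sup_z\Pr\Big(w(z+V_j)\ge\max_{i\le j}w(\omega_i)\Big).$$

**Lemma 7.** *If $A$ is a symmetric $(l+1)$-linear form on $H$ and $2\le j\le l$, then*
$$|\mathbb EA(\phi_x,\dots,\phi_x)|^2\le(j+1)^2\rho_j\,\mathbb E\|A(\phi_x,\cdot)\|_{\rm HS}^2 .$$

*Proof.* Extend $A$ to $\mathbb C^\Gamma$. The expectation on the left is
$$\sum_{\omega_0+\dots+\omega_l=0}A_{\omega_0\dots\omega_l}\prod_{i=0}^l\sqrt{w(\omega_i)},$$
and the expectation on the right is $\sum|A_{\omega_0\dots\omega_l}|^2w(\omega_0)$. Take absolute values in the first sum. By symmetry, at the cost of a factor $j+1$, restrict it to tuples with $w(\omega_0)\ge\max_{1\le i\le j}w(\omega_i)$. Apply Cauchy–Schwarz. The sum of $\prod_{i=1}^lw(\omega_i)$ over these tuples is at most $\rho_j$, by conditioning on $\omega_{j+1},\dots,\omega_l$. □

For $\tau\ge1$ and an integer $j\ge3$, let $\eta>0$ satisfy
$$\sum_{l=2}^{j-1}(l+1)^2\rho_l\frac{(\tau+\sqrt l)^{2l}}{l!}+(j+1)^2\rho_je^{\tau^2/2}\le\eta^2.\tag7$$

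**Proposition 8 (Gaussian scores).** *Assume (7) and $5\tau\eta\le1$. Let $W$ be independent of $x$, with an everywhere positive density on $H$ and $\mathbb E\|W\|_w^2\le v$. There is a measurable map $T$ with $T(W)\sim N(0,I)$ such that*
$$Y_u=\langle T(W+u\phi_x),\phi_x\rangle$$
*is nondecreasing in $u$. For each $s>0$, there is a function $\Delta_s\ge0$ of $(W,x)$ such that, for all $m>0$ and almost every $a\in[1-\tau,\tau-s]$,*
$$\int_0^m(Y_u-Y_0)\,du\ge ms-\Delta_s,\tag8$$
$$\mathbb E[\Delta_s\mid Y_0=a]\le\sqrt v\,\big(s^2/2+2(1+s)\sqrt{5\tau\eta}\big).\tag9$$

*Proof.* By Brenier (1991), every law with a finite second moment is the law of $\nabla\psi(G)$ for a convex $\psi$ and $G\sim N(0,I)$. Realize $W$ this way. Since $W$ has a positive density, the conjugate $\psi^*$ is finite everywhere and almost surely differentiable at $W$. Let $T$ be a measurable subgradient of $\psi^*$. Then $T(W)=G$ and $Y_u$ is nondecreasing. Define
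$$\Delta_s=\psi(G+s\phi_x)-\psi(G)-s\langle W,\phi_x\rangle\ge0 .$$
Apply the Fenchel–Young inequality at $(W+m\phi_x,\,G+s\phi_x)$ and subtract its equality case at $(W,G)$. This gives (8).

The standard normal $Y_0$ is independent of $(x,G^\perp)$, where $G^\perp=G-Y_0\phi_x$. The Gaussian Poincaré inequality gives $\psi(G)\in L^2$. Hence $F(a)=\mathbb E\psi(G^\perp+a\phi_x)$ is finite and convex, and almost everywhere
$$F'(a)=\mathbb E[\langle W,\phi_x\rangle\mid Y_0=a],\qquad\mathbb E[\Delta_s\mid Y_0=a]=F(a+s)-F(a)-sF'(a).$$

We show that $F'$ is nearly affine on $[-\tau,\tau]$. Expand $\psi(G)=\sum_l\langle A_l,\mathrm{He}_l(G)\rangle$ in Hermite tensors, where $A_l$ is symmetric and the $l$th term has second moment $l!\|A_l\|_{\rm HS}^2$. Differentiation shows that
$$v_l=(l+1)^2\,l!\ \mathbb E\|A_{l+1}(\phi_x,\cdot)\|_{\rm HS}^2$$
satisfies $\sum_lv_l=\mathbb E\|W\|_w^2\le v$. It also gives the scalar Hermite expansion
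$$F'=\sum_l\beta_l\frac{\mathrm{He}_l}{\sqrt{l!}},\qquad\beta_l=(l+1)\sqrt{l!}\ \mathbb EA_{l+1}(\phi_x,\dots,\phi_x).$$
Cauchy–Schwarz gives $|\beta_1|\le\sqrt v$. For $l\ge2$, Lemma 7 gives $\beta_l^2\le(i+1)^2\rho_iv_l$ with $i=\min\{l,j\}$.

For $2\le l<j$ and $|a|\le\tau$, use $|\mathrm{He}_l(a)|=|\mathbb E(a+\mathrm iZ)^l|\le(\tau+\sqrt l)^l$. By (7) and Cauchy–Schwarz, these terms sum to at most $\eta\sqrt v$ in absolute value. The terms with $l\ge j$ have squared Gaussian $L^2$ norm at most $v\eta^2e^{-\tau^2/2}$. The normal density is at least $e^{-\tau^2/2}/\sqrt{2\pi}$ on $[-\tau,\tau]$, so
$$\int_{-\tau}^\tau|F'(a)-\beta_0-\beta_1a|\,da\le h^2\sqrt v,\qquad h:=\sqrt{5\tau\eta}\le1 .$$
Consequently $F(a+s)-F(a)\le\beta_0s+\beta_1(as+s^2/2)+h^2\sqrt v$. By convexity,
$$F'(a)\ge h^{-1}\int_{a-h}^aF'\ge\beta_0+\beta_1a-2h\sqrt v .$$
These two inequalities give (9). □

## D THE FINITE-SAMPLE LOWER BOUND

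We restrict records to a product of circles, bound the resonance probabilities, and use Proposition 8 to locate a repeated record. Put
$$q=\lfloor p/2\rfloor,\qquad J=\Big\lfloor\min\Big\{p^{1/3},\frac{\log N}{4\log p}\Big\}\Big\rfloor .$$
Taking $C$ large in Theorem 2 makes $J$ and $p$ exceed any fixed constant.

### D.1 Restriction to a torus

Choose $s_0$ with $\nu([s_0,1.03s_0])>0$, and define $a$ by $a^2qs_0=1.03J$. Embed $(\mathbb R/2\pi\mathbb Z)^q$ in $\mathbb R^p$ by $X(x)=a(\cos x_i,\sin x_i)_{i\le q}$. Then
$$k(X(x)-X(y))=\mathbb E\exp\Big(-Sa^2\sum_i(1-\cos(x_i-y_i))\Big).$$
This is the characteristic function of simple random walk on $\mathbb Z^q$ after $\mathrm{Poisson}(Sa^2q)$ steps. Call its law $\bar w$.

The step count lies in $[J,1.1J]$ with probability $c_0\ge c$. Let $w$ be the law conditional on that event. Each integer count in this range has probability at least $ce^{-J}$, so
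$$c_0w\le\bar w,\qquad|\Gamma|\le p^{2J},\qquad\min_\Gamma w\ge p^{-2J}.$$
Define a linear map into $H$ by
$$(\mathcal Bf)_\omega=\frac{\sqrt{w(\omega)}}{\bar w(\omega)}\,\mathbb E_y\big[f(X(y))e^{-i\omega^\top y}\big].$$
It sends $k(X(x)-\cdot)$ to $\phi_x$. Bessel's inequality gives $\|\mathcal Bf\|_w^2\le c_0^{-2}\mathbb E_yf(X(y))^2$.

### D.2 Resonance probabilities

Let $\bar\rho_l=\sup_z\Pr(\|z+V_l\|_1\le1.1J)$. This quantity is nonincreasing in $l$ and bounds both $\rho_l$ and $\Pr(V_l=0)$. For $l\ge2$, put $y=Jl/q$. We claim
$$\bar\rho_l\le(53y)^{Jl/5}\ \text{ if }y\le10^{-3},\qquad\bar\rho_l\le2p^{2J}(1+cy)^{-q/2}\ \text{ always}.\tag{10}$$

Condition on the total step count $M\in[Jl,1.1Jl]$. For the first bound, the event requires $\|z\|_1\le2M$ and at least $M/5$ steps that decrease the $\ell_1$ norm. Each step does so with conditional probability at most $3M/(2q)$. A union bound gives $2^M(3M/(2q))^{M/5}=(48M/q)^{M/5}$.

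For the second bound, Fourier inversion bounds every point probability by
$$\mathbb E\Big|\frac1q\sum_i\cos x_i\Big|^M\le2\big(\mathbb Ee^{-(M/q)(1-\cos x_1)}\big)^q\le2(1+cM/q)^{-q/2}.$$
The target ball has at most $p^{2J}$ lattice points, which proves (10).

Take $\tau^2=(q/4)\log J$ and $j=\lceil q/\sqrt J\rceil$. For $l<j$,
$$(\tau+\sqrt l)^{2l}/l!\le D_l:=(eJ\log J/y)^l.$$
For sufficiently large $J$ and $p$, there are three cases in (7).

- If $y\le10^{-3}$, then $\bar\rho_l\le y^{Jl/15}$ and $D_l\le y^{-Jl/30}$. Their product is at most $(y^y)^{q/30}$. This is largest at $l=2$, where it is at most $p^{-J/30}\le p^{-20}$.
- If $y>10^{-3}$ and $l<j$, then $\log D_l\le Cq\log J/\sqrt J$. The second bound in (10) gives $\bar\rho_lD_l\le e^{-cq}$.
- For the final term, $\bar\rho_je^{\tau^2/2}\le2p^{2J}(c\sqrt J)^{-q/2}J^{q/8}\le e^{-q}$.

Thus (7) holds with $\eta=p^{-8}$, even with $\bar\rho_l$ in place of $\rho_l$.

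Let $G'\sim N(0,I)$ and $b^2\le\tau^2/2$. With $x'$ an independent copy of $x$, we also obtain
$$\chi^2(G'+b\phi_x\,\|\,G')=\mathbb Ee^{b^2\langle\phi_x,\phi_{x'}\rangle}-1=\sum_{l\ge1}\frac{b^{2l}}{l!}\Pr(V_l=0)\le\eta+\eta^2 .\tag{11}$$
The term $l=1$ is bounded using $w(0)^2\le\bar\rho_2$.

### D.3 Locating a repeated record

Set
$$s^2=\min\{\tau^2/40000,\ \log(1/\delta)\},\qquad m=\lfloor s^2/(16\varepsilon)\rfloor,\qquad\sigma=m/(100s).$$
The assumptions make $s$ larger than any required constant. Suppose a private mechanism has error at most $(c_0\sigma/n)^2$.

Form $n'=\lfloor n/m\rfloor\ge p^{4J-3}$ groups of $m$ identical records, at independent uniform positions $X(x^{(i)})$. Put any remaining records at $X(0)$. Define
$$U=\mathcal B(n\widehat f-nf_D),\qquad W=U+\sigma G',$$
with $G'$ independent. Then $\mathbb E\|W\|_w^2\le2\sigma^2$ and $\mathbb E\|U\|^2\le p^{2J}\sigma^2$. Independence of the positions and the Gaussian channel capacity bound give
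$$\sum_iI(x^{(i)};W)\le I(U;W)\le\tfrac12|\Gamma|\log(1+p^{2J})\le p^{3J}.$$
Some $i$ therefore has $I(x^{(i)};W)\le p^{3-J}$. By Pinsker's inequality, $(x^{(i)},W)$ is within $0.01$ in total variation of an independent pair $(x,W)$.

Apply Proposition 8 to the independent pair. For $|a|\le3$, equation (9) gives $\mathbb E[\Delta_s\mid Y_0=a]\le\sigma s^2$. By Markov's inequality, with probability at least $0.95$ we have $|Y_0|\le3$ and $\Delta_s\le ms/4$. On that event, (8) and monotonicity give
$$Y_m\ge Y_0+s-\Delta_s/m\ge s/2 .$$

For $z\in H$, consider the set $\{x:\langle T(z),\phi_x\rangle\ge s/2\}$. Let $\mathcal L(z)$ be this set if its uniform measure is at most $100e^{-s^2/8}$, and the empty set otherwise. At $z=W$, its expected measure is at most $e^{-s^2/8}$, so it is discarded with probability at most $0.01$. Since $m/\sigma\le\tau/2$, equation (11) shows that $W+m\phi_x$ and $W$ are within $0.01$ in total variation. Combining these estimates,
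$$\Pr\big(x^{(i)}\in\mathcal L(W+m\phi_{x^{(i)}})\big)\ge0.9 .$$

The argument of $\mathcal L$ equals $\mathcal B(n\widehat f)+\sigma G'$ minus the features of all records outside group $i$. Given those records, it is a post-processing of the release. If group $i$ is moved to $X(0)$, this post-processing becomes independent of $x^{(i)}$. Group privacy therefore gives
$$0.9\le e^{m\varepsilon}\big(100e^{-s^2/8}+m\delta\big).$$
But $m\varepsilon\le s^2/16$ and $m\delta\le s^2\sqrt\delta\le s^2e^{-s^2/2}$, so this fails for large $s$.

Hence $R_{n,p}(\varepsilon,\delta)\ge(c_0\sigma/n)^2\ge cs^2/N^2$. The definitions of $s$, $\tau$, and $J$ complete the proof of Theorem 2. □

## E THE EXACT CONSTANT

We first reduce arbitrary mechanisms to additive noise on two large tori, one for each endpoint of a replacement. We then compare the two Gaussian scores in their joint tail.

### E.1 Reduction to two tori

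**Lemma 9.** *Fix $p,\varepsilon,\delta$, an integer $j$, a number $v>1+\liminf_nn^2R_{n,p}(\varepsilon,\delta)$, and $\zeta>0$. There is a torus model as in Appendix C with*
$$\max w\le\zeta,\qquad\rho_l\le2\big((l+3)/4\big)^{-p/2}\quad(2\le l\le j).$$
*There are also jointly distributed $W,W'\in H$, each with an everywhere positive density and with $\mathbb E\|\cdot\|_w^2\le v$, having the following property. For all $(x,x')$ in a set of measure at least $1-\zeta$ and all events $E$,*
$$\Pr\big((W+\phi_x,W'+\phi_{x'})\in E\big)\le e^\varepsilon\Pr\big((W,W')\in E\big)+\delta+\zeta.\tag{12}$$

*Proof.* **Frequencies.** The spectral density of $k$ is
$$\Lambda(\omega)=\mathbb E(2\pi S)^{-p/2}e^{-\|\omega\|^2/(2S)}.$$
Away from zero, it is positive, continuous, and strictly decreasing in $\|\omega\|$. For a compact annulus $B$ excluding zero, take
$$\Gamma=B\cap(2\pi/L)\mathbb Z^p,\qquad w(\omega)=(2\pi/L)^p\Lambda(\omega)/M_L,$$
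where $M_L$ normalizes the weights. We will choose $B$ large and then $L$ large. In this limit, $M_L\to1$, $\max w\to0$, and $w$ converges weakly to the spectral law.

The event defining $\rho_l$ implies $\|z+V_l\|\le\min_i\|\omega_i\|$. Under the spectral law, condition on the scales and suppose $S_1$ is the smallest. With $\xi=z+\omega_2+\dots+\omega_l$, this event implies $\langle\omega_1,\xi\rangle\le-\|\xi\|^2/2$. Its probability is at most
$$\mathbb Ee^{-\|\xi\|^2/(8S_1)}\le\big(1+(l-1)/4\big)^{-p/2}.$$
This also bounds the limit superior for the discrete laws, uniformly in $z$. Indeed, convergent sequences of $z$ are handled by the portmanteau theorem because the event is closed, and divergent sequences by tightness.

**Localization.** Choose a smooth $\chi:\mathbb R^p\to[0,1]$, supported in $(0,1)^p$ and equal to one on a set $P$ of volume at least $1-\zeta/2$. Put
$$(\mathcal Bf)_\omega=\frac1{M_LL^p\sqrt{w(\omega)}}\int\chi(y/L)f(y)e^{-i\omega^\top y}dy .$$
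Bessel's inequality bounds $\|\mathcal Bf\|_w^2$ by $M_L^{-2}$ times the average of $f^2$ over $[0,L]^p$. Define $\mathcal B'$ with $\chi$ translated by the first basis vector $e_1$. Write $\mathbf B=(\mathcal B,\mathcal B')$ and $k_x=k(\cdot-x)$.

As $L\to\infty$, uniformly over $x\in\mathbb R^p$ and $\omega\in B$,
$$\int\chi(y/L)k(y-x)e^{-i\omega^\top(y-x)}dy=\int\Lambda(\omega-\xi/L)\widehat\chi(\xi)e^{i\xi^\top x/L}d\xi=(2\pi)^p\Lambda(\omega)\big(\chi(x/L)+o(1)\big).$$
For the last step, use uniform continuity near $B$ on $\|\xi\|\le\sqrt L$. The remaining integral is at most $L^p\sup_{\|\xi\|>\sqrt L}|\widehat\chi(\xi)|=o(1)$. Thus, uniformly in Euclidean norm for $x,x'\in LP$,
$$\mathbf Bk_x-\mathbf Bk_{x'+Le_1}=(\phi_x,-\phi_{x'})+o(1).\tag{13}$$

**Additive noise.** Fix $B$ and $L$. Choose mechanisms whose normalized errors approach the limit inferior along a subsequence. Randomly permuting the input makes them symmetric. Let $U(D)=\mathbf B(n\widehat f-nf_D)$.

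Draw $D_n$ independently from a law supported on $\mathbb Q^p$ with positive mass at every point. The vectors $U(D_n)$ have bounded second moments, so a subsequence converges in law to some $U$. For rational $x$, the likelihood ratio between the histograms of $(D_{n-1},x)$ and $D_n$ is the count of $x$ divided by its expectation. This ratio tends to one in $L^1$, so $U(D_{n-1},x)$ has the same limit $U$.

Apply privacy to $(D_{n-1},x)$ and $(D_{n-1},x')$, subtract the common records, and pass to the limit against continuous tests with values in $[0,1]$. It follows that $U+\mathbf Bk_x$ and $U+\mathbf Bk_{x'}$ satisfy the $(\varepsilon,\delta)$ inequality. Continuity extends this to all $x,x'\in\mathbb R^p$.

Add independent standard Gaussian noise on $H\oplus H$ and reverse the sign of the second component. Call the result $(W,W')$. The noise adds one to each weighted second moment and makes the error in (13) cost $o(1)$ in total variation. Fatou's lemma gives the moment bounds, and (12) follows. □

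### E.2 Proof of the lower bound in Theorem 4

Fix $\kappa\in(0,1)$ and an integer $m$. Put
$$t^2=(1-\kappa)\min\{\log(1/\delta_p),\,p\log p\},\qquad\tau=t+2,\qquad j=\lceil p^{1-\kappa/2}\rceil,$$
$$\varepsilon'=\varepsilon(1+1/m)+2/\sqrt m,\qquad s=m\varepsilon'/(2t).$$
Apply Lemma 9 with $v=2+\liminf_nn^2R_{n,p}(\varepsilon,\delta_p)$.

The sum over $l<j$ in (7) is at most $e^{o(p)}(5/4)^{-p/2}$. The final term is at most $\exp(-\frac\kappa4p\log p+O(p))$. We may therefore take $\eta=e^{-cp}$.

Apply Proposition 8 separately to $W$ and $W'$, using independent uniform locations $x,x'$. Denote the resulting variables by $Y_u,\Delta_s$ and $Y'_u,\Delta'_s$. For $a\in I=[t,t+1/t]$, the bound (9) is $(1+o(1))\sqrt v\,s^2/2$ as $p\to\infty$.

For the next three steps, keep $p$ fixed and let $\zeta\to0$.

**Independence of the null scores.** For an interval $I'$, consider the fraction of locations $x$ with $\langle T(W),\phi_x\rangle\in I'$. Its mean is the normal probability of $I'$. By the Hermite expansion of the indicator, its variance is at most
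$$\mathbb E|\langle\phi_x,\phi_{x'}\rangle|\le\Big(\sum_\omega w(\omega)^2\Big)^{1/2}\le\sqrt\zeta .$$
The same holds for $W'$. Since the scores are conditionally independent given $(W,W')$, the pair $(Y_0,Y_0')$ converges in law to $N(0,I_2)$.

**An upper bound on the remainders.** Let $\mu$ be the normal probability of $I$. Let $E$ be the event that $Y_0,Y_0'\in I$ and that both location fractions for $I$ are at most $(1+\kappa)\mu$. Then $\Pr(E)\to\mu^2$. Integrating out $x'$ for $\Delta_s$, and $x$ for $\Delta_s'$, gives
$$\mathbb E[(\Delta_s+\Delta_s')\mathbf 1_E]\le(1+\kappa)\mu^2(1+o(1))\sqrt v\,s^2.\tag{14}$$

**A lower bound from privacy.** For $1\le i\le m$, define
$$C_i=\{(y,y'):y,y'\ge t,\ \ y+y'>2t+(i\varepsilon+\sqrt m)/t\}.$$
For $Z\sim N(0,1)$ conditioned on $Z\ge t$, the variable $t(Z-t)$ is stochastically dominated by a unit exponential. Hence $\Pr(Z\ge t)^2\le3\mu^2$, and $C_i$ has Gaussian measure at most
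$$3\mu^2(1+i\varepsilon+\sqrt m)e^{-i\varepsilon-\sqrt m}.$$
Iterating (12) $i$ times and averaging over $x,x'$ yields
$$\limsup_{\zeta\to0}\sum_{i=1}^m\Pr\big((Y_i,Y_i')\in C_i\big)\le\gamma_m\mu^2+m^2e^{m\varepsilon}\delta_p,\qquad\gamma_m=3m(1+m\varepsilon+\sqrt m)e^{-\sqrt m}.$$

On $E$, monotonicity gives $Y_i,Y_i'\ge t$. If none of the events $(Y_i,Y_i')\in C_i$ occurs, then
$$\int_0^m(Y_u-Y_0+Y_u'-Y_0')\,du\le\sum_{i=1}^m\frac{i\varepsilon+\sqrt m}t=ms .$$
Adding the two instances of (8) then forces $\Delta_s+\Delta_s'\ge ms$.

Now let $p\to\infty$. Since $\mu^2\ge ce^{-t^2}/t^2$ and $\delta_p\le e^{-t^2/(1-\kappa)}$, we have $\delta_p=o(\mu^2)$. Comparison with (14) gives
$$(1-\gamma_m-o(1))\,ms\le(1+\kappa)(1+o(1))\sqrt v\,s^2,$$
so
$$\sqrt v\ge\frac{1-\gamma_m-o(1)}{1+\kappa}\cdot\frac{2t}{\varepsilon'}.$$
The additive two in $v$ is negligible because $t\to\infty$. Finally, let $m\to\infty$ and $\kappa\to0$. Then $\gamma_m\to0$ and $\varepsilon'\to\varepsilon$, which proves Theorem 4. □
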